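# Measuring the Fit of the Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A most fitting cover of a sample is a hypothesis that contains the sample and has as few words as possible up to a given length. We study how this number grows for the pattern languages over an alphabet of $\sigma\ge 2$ letters. If a pattern has variables and the rarest one occurs $m$ times, then its erasing and non-erasing languages both have $\sigma^{n/m}n^{d}$ words of length at most $n$, up to a polylogarithmic factor. The exponent $d$ is given by a linear program and is computable in polynomial time. For each $m\ge2$ it takes every non-negative rational value, and iterated logarithms of any depth occur in the remaining factor. Exact comparison, in contrast, is undecidable: no algorithm tells which of two single non-erasing pattern languages has fewer words up to length $n$ for all large $n$, even when promised that one of them does. Finally, we show that the most fitting cover learners fail on the erasing languages of constant-free patterns, a class that is learnable when $\sigma\ge3$.

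*Key words:* Pattern Languages, Inductive Inference, Most Fitting Covers, Growth Functions, Undecidability

## 1 Introduction

A learner that receives only positive data [6] needs a way to prefer specific hypotheses to general ones. For the pattern languages [1], the obvious way is to compare hypotheses by inclusion, but inclusion is undecidable [7,5,2]. Ng and Shinohara [9] proposed to compare instead the numbers of words of length at most $\ell$, and to let $\ell$ grow as learning proceeds. They characterized the classes that can be learned in this way, and related the resulting *most fitting covers* to inclusion-minimal covers for several classes of patterns without repeated variables.

What such a learner prefers is therefore decided by the growth of the languages. This raises two questions. How many words of length at most $n$ does a pattern generate? Given two patterns, can we tell which one the learner will eventually prefer?

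Substitutions are easy to count; Tao [12] uses such counts for the mean number of occurrences of a pattern in a word. The difficulty is that many substitutions can give the same word. The closest work on distinct words is by Cooper and Rorabaugh [4], who treat non-erasing patterns without constants. If some variable occurs once, they show that the language has a positive limiting density. Particular densities are computed in [10,3]. If there are $k$ variables and the rarest occurs $m\ge2$ times, their estimates place the number of words of a feasible length $n$ between $\Omega(\sigma^{n/m})$ and $O(n^{k+1}\sigma^{n/m})$.

We determine the power of $n$ for every pattern with a variable, with or without constants, erasing or not, over any alphabet of at least two letters (Theorem 4). It need not be an integer. Consider "$xzyxzyz$", whose words have the form $wwf$ with $f$ a factor of $w$. A typical $w$ of length about $n/2$ contains a given $f$ as long as $|f|$ stays below about $\log_\sigma n$. Up to that point, each letter added to $f$ multiplies the choices by $\sigma$ and costs only half a letter of $w$. The result is $\sqrt n\,\sigma^{n/2}$ words. In general several variables compete for such gains, and the exponent comes from a packing linear program. Theorem 4 leaves a polylogarithmic factor undetermined, and Theorem 7 shows that this factor can contain fractional powers of $\log n$, $\log\log n$, and so on to any depth.

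Thus the fit of a pattern can be evaluated in polynomial time up to a polylogarithmic factor, although membership is NP-complete [1]. The second question nevertheless has a negative answer. We reduce the inclusion problem to the eventual comparison of two single non-erasing patterns (Theorem 9). For unions such a reduction is immediate, since one can compare $L(\beta)$ with $L(\alpha)\cup L(\beta)$. For single non-erasing patterns there is no similar route through equality of languages, because that is decidable [1]. Our two languages have the same density, and the answer is carried by a polynomially small fraction of their words.

We end with two consequences for learning. For bounded unions of non-erasing patterns, one computable cover of the sample is most fitting up to a polylogarithmic factor at all large lengths. On the other hand, both learners of [9] fail on the erasing languages of constant-free patterns, which Reidenbach [11] proved learnable over three or more letters.

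## 2 Preliminaries

Throughout, $\Sigma$ is a finite alphabet of $\sigma\ge2$ *constants*, two of which are $a$ and $b$. The symbol $\log$ means $\log_\sigma$. We put $\log^{(0)}n=n$ and $\log^{(i+1)}n=\log\log^{(i)}n$. For a set $S$ of words, $S^{\le n}$ consists of its words of length at most $n$. If $S$ is finite, $\lceil S\rceil$ is the greatest length in $S$.

A *pattern* is a non-empty word of constants and variables. A *substitution* $\theta$ replaces each variable by a non-empty word over $\Sigma$. An *erasing* substitution may also use the empty word. The words $p\theta$ form the language $L(p)$ in the first case and $L_\epsilon(p)$ in the second. We write
$$N_p(n)=card(L(p)^{\le n}),\qquad N^\epsilon_p(n)=card(L_\epsilon(p)^{\le n}).$$
A pattern is *doubled* if each of its variables occurs at least twice. In all estimates $n$ is sufficiently large, and the implied constants may depend on $\sigma$ and on the patterns.

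### 2.1 Most fitting covers

**Definition 1 ([9])** *Let $\mathcal L$ be a class of languages.*

*(1) A solution of $\mathbf{FC}(\mathcal L,S,k,\ell)$ is a set of at most $k$ languages of $\mathcal L$, each meeting $S$, whose union contains $S$ and, subject to this, has the fewest words of length at most $\ell$.*

*(2) A finite $S\subseteq L$ is a* witness of minimality *for $L$ if there is an $\ell_0$ such that $card(L^{\le\ell})\le card(L'^{\le\ell})$ whenever $S\subseteq L'\in\mathcal L$ and $\ell\ge\ell_0$.*

*(3) It is a* witness of neighborhood minimality *for $L$ if the same inequality holds with $\ell=\lceil S'\rceil$ whenever $S'$ is finite, $L'\in\mathcal L$ and $S\subseteq S'\subseteq L\cap L'$.*

The learners ***FCLnrTxtLen*** and ***FCLnrConLen*** conjecture the solution of $\mathbf{FC}(\mathcal L,S,1,\ell)$ of least index, where $S$ is the data seen so far. The first takes for $\ell$ the number of examples read, and the second takes $\lceil S\rceil$. By [9, Theorems 6 and 4], the first identifies an indexed family from positive data exactly when each member has a witness of minimality. The second identifies an indexed family of infinite languages exactly when each member has a witness of neighborhood minimality.

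### 2.2 Random words

A *random word* has independent, uniformly distributed letters. We use the following standard estimates.

**Lemma 2** *Let $W$ be a random word of length $n$, and let $f$ be a non-empty word.*

*(1) The factors of length $j$ at two given distinct positions are equal with probability $\sigma^{-j}$. The factor of length $ij$ at a given position is an $i$-th power with probability $\sigma^{-(i-1)j}$.*

*(2) The probability that $f$ does not occur in $W$ is at most $\exp(-\sigma^{-|f|}\lfloor n/|f|\rfloor)$.*

*(3) The probability that the leftmost occurrence of $f$ starts at position $i$ is at most $1/i$.*

*(4) For all $c$ and $k$ there is a $\delta>0$ with the following property. If $n$ is large and $f_1,\dots,f_k$ have length at most $\log n+c$, then with probability at least $\delta$ we have $W=w_0f_1w_1\cdots f_kw_k$ for some non-empty $w_0,\dots,w_k$.*

**Proof.** For (1), expose the letters from left to right. For (2), consider $\lfloor n/|f|\rfloor$ disjoint factors. For (3), deleting the first letter shows that the probabilities are non-increasing in $i$, and their sum is at most 1.

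For (4), take $k$ disjoint factors of length $\lfloor n/(k+1)\rfloor$ that touch neither each other nor the ends of $W$. Let $X$ count the occurrences of $f_i$ in the $i$-th factor. Then $\mathrm EX$ is bounded below by a positive constant. Two occurrences at distance $j<|f_i|$ coexist with probability at most $\sigma^{-|f_i|-j}$, and disjoint occurrences are independent. Hence $\mathrm EX^2\le(\mathrm EX)^2+3\,\mathrm EX$, and $\Pr[X>0]\ge \mathrm EX/(\mathrm EX+3)$ by the Cauchy–Schwarz inequality. The $k$ events are independent. ∎

## 3 The number of words in a pattern language

Let $p$ be a pattern with at least one variable, and let $m=m(p)$ be the least number of occurrences of any of its variables. Call a variable *light* if it occurs $m$ times and *heavy* if it occurs more often. Let $H$ be the set of heavy variables.

A light variable $x$ is *tied to* a light variable $y$ if there is a word $\gamma$ without light variables such that every occurrence of $x$ is immediately followed by $\gamma y$. Since both occur $m$ times, every occurrence of $y$ is then immediately preceded by $x\gamma$. Ties form no cycle, as one sees from the rightmost occurrence of a variable on the cycle. So they partition the light variables into maximal chains.

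**Definition 3** *A maximal chain $x_0,\dots,x_k$ determines a factor $x_0\gamma_1x_1\cdots\gamma_kx_k$ of $p$, called a* block. *The words $\gamma_1,\dots,\gamma_k$ are its* links. *If the blocks are $B_1,\dots,B_h$, then*
$$p=g_0B_{i_1}g_1B_{i_2}\cdots B_{i_{hm}}g_{hm},$$
*where each block appears $m$ times and the* gaps *$g_j$ contain no light variable.*

*List the links of $B_1,\dots,B_h$ as $\gamma_1,\gamma_2,\dots$, one for each tie. For $z\in H$, let $v_z$ be the total number of occurrences of $z$ in the gaps, and let $e_{jz}$ be the number in $\gamma_j$. Call $z$* visible *if $v_z>0$. With $z$ ranging over the visible variables, put*
$$\lambda(p)=\max\Big\{\sum_z\Big(1-\frac{v_z}{m}\Big)s_z\ \Big|\ s_z\ge0,\ \ \sum_z e_{jz}s_z\le1\text{ for every }j\Big\}.$$
*The* exponent *of $p$ is $d(p)=h-1+\lambda(p)$.*

A heavy variable with $v_z<m$ occurs in a link. Hence the maximum exists and is a non-negative rational number. The blocks can be found in polynomial time, so $d(p)$ can be too [8]. It does not depend on $\sigma$. If $m=1$, there is one block and $d(p)=0$.

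**Theorem 4** *For every pattern $p$ with at least one variable there are $c,C>0$ such that, for all large $n$,*
$$c\,\sigma^{n/m(p)}n^{d(p)}\ \le\ N_p(n)\ \le\ N^\epsilon_p(n)\ \le\ C\,\sigma^{n/m(p)}n^{d(p)}(\log n)^{card(H)}.$$

**Example 5** *The pattern $x_1^2\cdots x_r^2$ has $r$ blocks and exponent $r-1$. The pattern $(xzy)^2z$ has one block and exponent $1/2$. Next, take a graph on $\{1,\dots,k\}$ without isolated vertices, and let $B$ be a block with one link $z_iz_j$ for each edge $ij$. The exponent of $BBz_1\cdots z_k$ is half the maximum of $\sum s_i$ subject to $s_i\ge0$ and $s_i+s_j\le1$ on the edges.*

The middle inequality of Theorem 4 is clear. We prove the other two in turn.

### 3.1 The upper bound

Let $\theta$ be an erasing substitution with $|p\theta|\le n$. As in [4, Lemma 5], we first discard long images of heavy variables. These variables occur at least $m+1$ times, so
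$$\sum_x|x\theta|\le\frac1m\Big(n-\sum_{z\in H}|z\theta|\Big).$$
There are at most $(n+1)^{|p|}$ choices for the lengths of the images. Therefore the substitutions in which some heavy image is longer than $m|p|\log(n+1)$ give at most $\sigma^{n/m}$ words.

For the other substitutions there are $O((\log n)^{card(H)})$ choices of the lengths $\ell_z=|z\theta|$, $z\in H$. Fix one. From here on, sums over $z$ run over the visible variables. Put $A_j=\sum_ze_{jz}\ell_z$.

The word $p\theta$ is determined by the images of the visible variables and of the blocks. Choose the former, in $\sigma^{\sum_z\ell_z}$ ways. Then choose the block lengths $n_1,\dots,n_h$, whose sum is at most $(n-\sum_zv_z\ell_z)/m$.

For each $j$ with $A_j>\log n$, choose the position of $\gamma_j\theta$ in its block, in at most $n$ ways. This determines $A_j$ letters of the block, and different links determine disjoint sets of letters. So the number of choices for the block images is at most
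$$\sigma^{\sum_in_i-\sum_j\max\{0,\,A_j-\log n\}}.$$
Summing over the $n_i$ gives $O(n^{h-1}\sigma^{n/m}\sigma^{\Phi})$ words, where
$$\Phi=\sum_z\Big(1-\frac{v_z}m\Big)\ell_z-\sum_j\max\{0,A_j-\log n\}.$$

It remains to show that $\Phi\le\lambda(p)\log n$. Regard the $\ell_z$ as real numbers. While some $A_j$ exceeds $\log n$, decrease a positive $\ell_z$ with $e_{jz}\ge1$ until $\ell_z=0$ or $A_j=\log n$. The first sum falls at a rate below 1, if at all, and the second at a rate of at least 1. Thus $\Phi$ does not decrease. After finitely many steps the numbers $\ell_z/\log n$ are feasible for the linear program, which proves the bound. ∎

### 3.2 The lower bound

Let $M=|p|$. Give the $i$-th variable of $p$ the *mark* $a^Mba^ib^{M-i}$. The marks are distinct and have equal length. Let $(s_z)$ be an optimal solution of the linear program, with $s_z=0$ for the invisible heavy variables. We build words of $L(p)^{\le n}$ by three choices.

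(A) Map each $z\in H$ to its mark followed by any word of length $\lfloor s_z\log n\rfloor$. Every link then has an image of length at most $\log n+O(1)$. The lengths of the gap images do not depend on the choice, and their sum is $G=\sum_zv_zs_z\log n+O(1)$.

(B) Put $T=\lfloor(n-G)/m\rfloor$. Choose $n_1,\dots,n_h$ with sum $T$ and $|n_i-T/h|\le T/(20h^2m)$. There are $\Omega(n^{h-1})$ choices.

(C) As the image of $B_i$, take a word of length $n_i$ consisting of the mark of the first variable of $B_i$ followed by a word $u_i$. We require that $u_i$ contain the images of the links of $B_i$ in order, with non-empty words before, between and after them. We also require that no word of length $\lceil3\log n\rceil$ occur twice in $u_i$. By Lemma 2(4) and (1), a fraction of the candidates bounded away from zero meets both requirements.

Each choice is realized by a non-erasing substitution, and the number of choices is
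$$\Omega\big(n^{\sum_zs_z}\,n^{h-1}\sigma^{T}\big)=\Omega\big(\sigma^{n/m}n^{d(p)}\big).$$
We must show that different choices give different words. A word together with $n_1,\dots,n_h$ determines the whole choice, so it suffices to recover the $n_i$. This is trivial if $h=1$. Assume $h\ge2$, so that $m\ge2$.

**Claim 6** *For each $i$ there are two occurrences of $B_i$ in $p$ and a number $\varepsilon_i$ such that, under every choice, the two suffixes of the word that follow these occurrences have a longest common prefix of length $\varepsilon_i$.*

**Proof of Claim.** After each occurrence of $B_i$, read $p$ up to and including the next light variable, or to the end if there is none. At most one of these $m$ strings lacks a light variable. They are therefore not all equal, since otherwise the last variable of $B_i$ would be tied to a variable.

Take two different ones, and let $\pi$ be their longest common prefix. It has no light variable, so its image has a fixed length. After $\pi$, the two remaining suffixes of $p$ begin with different symbols, or one of them is empty.

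The first variable of such a suffix, if it has one, is heavy or begins a block. So the image of the suffix either equals a fixed constant word $c$ with $|c|<M$, or begins with such a $c$ followed by a fixed mark. If one of the two images is of the first kind, their longest common prefix is fixed.

Otherwise they begin with fixed words $c\kappa$ and $c'\kappa'$, where $\kappa,\kappa'$ are marks and, say, $|c|\le|c'|$. If $|c|=|c'|$, these words differ, because the suffixes begin with different symbols. If $|c|<|c'|$, position $|c|+M+1$ holds $b$ in the first and $a$ in the second. In both cases the first mismatch is at a fixed position. □

Suppose now that two choices, with lengths $(n_i)$ and $(n_i')$, give the same word. Fix $i$. Let $\Delta_k$ be the starting position of the $k$-th occurrence of $B_i$ under the first choice minus that under the second. By (B), $|\Delta_k|\le T/(10h)$.

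Under the first choice, consider in each occurrence of $B_i$ the factor of length $\lceil3\log n\rceil$ at offset $o=\lfloor T/(2h)\rfloor$. These $m$ factors are equal. Under the second choice they lie inside the copies of $u_i'$, at offsets $o+\Delta_k$ in the block. By (C), all $\Delta_k$ have the same value $\Delta$.

Take the two occurrences given by Claim 6, and compare the suffixes of the word that start at the two corresponding factors. Their longest common prefix has length $n_i-o+\varepsilon_i$ by the first choice, and $n_i'-o-\Delta+\varepsilon_i$ by the second. So $n_i'=n_i+\Delta$, which means that each occurrence of $B_i$ ends at the same position under both choices.

This holds for every $i$, and the gap lengths are fixed. Hence $n_i=n'_i$ for all $i$, and Theorem 4 is proved. ∎

The same bounds hold for the words of length exactly $n$, provided $n-|p|$ is divisible by the greatest common divisor of the numbers of occurrences of the variables. That divisor is the greatest common divisor of $m$ and the $v_z$. So in (A) we can lengthen each visible image by fewer than $m$ letters to make $m$ divide $n-G$.

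## 4 Which orders of growth occur

The gain seen in $(xzy)^2z$ can be repeated inside $z$, on a logarithmically smaller scale.

**Theorem 7** *Let $m\ge2$ and $k\ge0$, and let $d_0,\dots,d_k$ be positive rational numbers. There is a constant-free pattern $p$ for which both $N_p(n)$ and $N_p^\epsilon(n)$ are*
$$\Theta\Big(\sigma^{n/m}\prod_{i=0}^k(\log^{(i)}n)^{d_i}\Big).$$

**Proof.** Choose an integer $r\ge1$ such that every $mrd_i$ is an integer. Take a rooted tree of depth $k+1$ with $mrd_i$ nodes at depth $i+1$. For a node $\nu$ with children $\nu_1,\dots,\nu_c$, where $c\ge0$, put
$$P_\nu=y_0P_{\nu_1}^r\,y_1\cdots P_{\nu_c}^r\,y_c,$$
using new variables $y_j$ at each node. Let
$$p=P_{root}^m\prod_{\nu\ne root}P_\nu^{m-1}.$$
A word $p\theta$ is determined by the words $w_\nu=P_\nu\theta$. Conversely, it determines them once their lengths $\ell_\nu$ are fixed.

*Lower bound.* Put $n_0=n$ and $n_{i+1}=\lfloor(\log n_i)/r\rfloor$, so that $n_i=\Theta(\log^{(i)}n)$. Give each node at depth $i\ge1$ the length $n_i$. Give the root the length $\lfloor(n-(m-1)\sum_{\nu\ne root}\ell_\nu)/m\rfloor$.

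Choose the $w_\nu$ from the leaves upward. By Lemma 2(4), each has $\Omega(\sigma^{\ell_\nu})$ admissible values. This gives $\Omega(\sigma^{n/m}\prod_{\nu\ne root}\sigma^{\ell_\nu/m})$ distinct words of $L(p)^{\le n}$. A node at depth $i+1$ contributes the factor $\Theta(n_i^{1/(mr)})$, as required.

*Upper bound.* Fix the lengths, and again choose the words from the leaves upward. The word of the parent of $\nu$ contains $w_\nu^r$, and these occurrences are disjoint for different children. For each child we may either specify the position of that occurrence or ignore it. So the number of families $(w_\nu)$ is at most
$$\sigma^{\sum_\nu\ell_\nu}\prod_{\nu\ne root}\min\{1,(\ell_{parent(\nu)}+1)\sigma^{-r\ell_\nu}\}.$$
Summing over the lengths gives $N^\epsilon_p(n)\le2\sigma^{n/m}F_{root}(n)$, where
$$F_\nu(x)=\prod_{\nu'\text{ child of }\nu}\ \sum_{\ell\ge0}\sigma^{\ell/m}\min\{1,(x+1)\sigma^{-r\ell}\}\,F_{\nu'}(\ell).$$

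Let $\phi_0(x)=x+1$ and $\phi_{j+1}(x)=\phi_j(\log(x+1))$. Let $G_\nu(x)$ be the product that has one factor $\phi_j(x)^{1/(mr)}$ for each descendant at distance $j+1$ from $\nu$. This function is non-decreasing, and $G_\nu(x+y)=O((1+y)^CG_\nu(x))$ for some $C$ and all $x,y\ge0$.

We show $F_\nu=O(G_\nu)$ by induction from the leaves. Put $\ell^*=\log(x+1)/r$. Since $r-1/m\ge1/m$, the $\ell$-th term of the sum for $\nu'$ is
$$O\big((x+1)^{1/(mr)}\,G_{\nu'}(\ell^*)\,(1+|\ell-\ell^*|)^C\,\sigma^{-|\ell-\ell^*|/m}\big).$$
The sum is therefore $O((x+1)^{1/(mr)}G_{\nu'}(\log(x+1)))$, which completes the induction. Finally, $G_{root}(n)=\Theta(\prod_i(\log^{(i)}n)^{d_i})$. ∎

By Theorem 4, this pattern has $m(p)=m$ and $d(p)=d_0$. The pattern $x^m$ has exponent 0. So for each $m\ge2$ the exponents are exactly the non-negative rational numbers.

## 5 Comparing two patterns exactly

We use the following result. It strengthens a theorem of Jiang *et al.* [7] to fixed alphabets, and the cases of two and three letters are due to Bremer and Freydenberger.

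**Theorem 8 ([5,2])** *For every finite $\Sigma$ with $\sigma\ge2$, it is undecidable whether two given patterns $\alpha,\beta$ satisfy $L(\alpha)\subseteq L(\beta)$.*

**Theorem 9** *From any patterns $\alpha,\beta$ one can compute patterns $p,q$ such that:*

*(1) if $L(\alpha)\subseteq L(\beta)$, then $N_p(n)>N_q(n)$ for all large $n$;*

*(2) if $L(\alpha)\not\subseteq L(\beta)$, then $N_p(n)<N_q(n)$ for all large $n$.*

### 5.1 The construction

Assume that $\alpha$ and $\beta$ share no variable. Let $x_1,x_2,x_3,y_1,y_2,y_3,z,t,t',u$ be new variables, and put
$$Z=x_1\,z\,x_2\,t\,x_3,\qquad X=z\,a\,z\,b\,z\,\alpha\,z\,\alpha\,z,\qquad Y=t\,a\,t't\,b\,t't\,\beta\,t't\,\beta\,t't,$$
$$A=Z\,Z\,x_1\,X\,Y.$$
The pattern $A$ is doubled, and $z$ occurs in it seven times. Let $K$ be the word obtained from $X$ by replacing every variable by $a$, and note that $|K|\ge9$. Define
$$\eta=\sigma^{-3|K|},\qquad s=10/\eta+1,\qquad r=6s+3,\qquad R=(x_1x_2x_3)^{5r},$$
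$$p_0=A\,y_1R\,y_2\,uu,\qquad p=A\,y_1R\,y_2\,z^r\,y_3\,uu,\qquad q=A\,y_1R\,y_2\,u^s\,y_3\,uu.$$
Both $L(p)$ and $L(q)$ are contained in $L(p_0)$. For a random word $W$ of length $n$, let
$$\Delta_p(n)=\Pr[W\in L(p_0)-L(p)],\qquad\Delta_q(n)=\Pr[W\in L(p_0)-L(q)].$$

Roughly speaking, a word of $L(p_0)$ is missing from $L(p)$ when every way of matching it gives $z$ an image so long that its $r$-th power does not appear by chance. If $L(\alpha)\subseteq L(\beta)$, a long image of $z$ can almost always be exchanged for a single letter, as the next lemma shows. Otherwise the exchange can be blocked. The constants are chosen so that $\Delta_q$ lies between the two resulting sizes of $\Delta_p$.

**Lemma 10** *Suppose $L(\alpha)\subseteq L(\beta)$. Let $\theta$ be a substitution with $z\theta=w_1Kw_2$, where $w_2$ is non-empty. Then there is a substitution $\varphi$ such that $A\varphi$ is a prefix of $A\theta$, $z\varphi=a$, and*
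$$|(x_1x_2x_3)\varphi|\le|(x_1x_2x_3t)\theta|+|w_1K|.$$

**Proof.** Write $K=aK'$. Let $\varphi$ map $z$ and the variables of $\alpha$ to $a$, so that $X\varphi=K$. Define it on the variables of $\beta$ so that $\beta\varphi=\alpha\theta$. Put
$$x_1\varphi=(x_1\theta)w_1,\quad x_2\varphi=K',\quad t\varphi=w_2,\quad x_3\varphi=(x_2tx_3)\theta,\quad t'\varphi=w_1K.$$
Then $Z\varphi=Z\theta$ and $(t't)\varphi=z\theta$. It follows that $(x_1XY)\varphi=(x_1X)\theta$, so $A\varphi=(ZZx_1X)\theta$. The length bound is read off from the definition. ∎

### 5.2 Upper bounds on the missing words

**Lemma 11**

*(1) $\Delta_q(n)=O(n^{-1/s}\log^3n)$.*

*(2) If $L(\alpha)\subseteq L(\beta)$, then $\Delta_p(n)=O(n^{-(6+\eta)/r})$.*

**Proof.** Let $\theta$ range over the substitutions for the variables of $Auu$, and give $\theta$ the weight $\omega(\theta)=\sigma^{-|(Auu)\theta|}$. Up to a constant, this weight is a product over the variables. For a variable with $\mu$ occurrences in $Auu$, the images of length $j$ have total weight $\sigma^{-(\mu-1)j}$.

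Since every $\mu$ is at least 2, both $\sum\omega(\theta)$ and $\sum\omega(\theta)^{3/4}$ converge. Hence the $\theta$ with $|(Auu)\theta|>4\log n$ have total weight $O(1/n)$. Call the others *short*.

For short $\theta$, the word $W$ has the form $(A\theta)\,c\,M\,c'\,(uu)\theta$, with letters $c,c'$, with probability $\omega(\theta)$. Given this, $M$ is a random word of length $n-O(\log n)$. Let $f_p(\theta)$ be the conditional probability that $R\theta$ occurs in $M$ and $W\notin L(p)$. Then
$$\Delta_p(n)\le O(1/n)+\sum_{\theta\text{ short}}\omega(\theta)f_p(\theta).$$
Define $f_q$ in the same way.

Put $j=r|z\theta|$ and $D=j\lceil\sigma^j\ln n\rceil$, and consider the leftmost occurrence of $R\theta$ in $M$. If more than $D$ letters of $M$ follow it, then by Lemma 2(2) the probability that $W\notin L(p)$ is at most $1/n$. The probability that at most $D$ letters follow it is $O(D/n)$. This is trivial when $D>n/2$, and otherwise follows from Lemma 2(3), since $|R\theta|=O(\log n)$. Therefore
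$$f_p(\theta)=O\big(\min\{1,\sigma^{r|z\theta|}/n\}\log^2n\big)=O\big(\sigma^{6|z\theta|}\,n^{-6/r}\log^2n\big),\tag{$*$}$$
where we used $\min\{1,x\}\le x^{6/r}$.

The same argument gives $f_q(\theta)=O(\sigma^{|u\theta|}n^{-1/s}\log^2n)$. The factor $\sigma^{|u\theta|}$ cancels the total weight of the images of $u$ of each length, and there are $O(\log n)$ lengths. The sums over the other variables converge. This proves (1).

In $(*)$ the factor $\sigma^{6|z\theta|}$ likewise cancels the weight of $z$, which has $\mu=7$. This alone gives $O(n^{-6/r}\log^3n)$. To improve on it under the hypothesis of (2), put $E=\lfloor(\log n)/(20r)\rfloor$ and distinguish four cases.

(Case I) $|z\theta|\le E$. By the first bound in $(*)$, these $\theta$ contribute $O(n^{-19/20}\log^2n)$.

(Case II) $|(x_1x_2x_3t)\theta|>E$. The total weight of such images of these four variables is $O(E^3\sigma^{-E})$. The contribution is $O(n^{-(6+1/20)/r}\log^6n)$.

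(Case III) $|z\theta|>E$, and $K$ does not occur in the first $E$ letters of $z\theta$. By Lemma 2(2), the fraction of such words among those of a given length is at most $\exp(-\sigma^{-|K|}\lfloor E/|K|\rfloor)$. This is $O(n^{-2\eta/r})$, because $\sigma^{2|K|}\ge40|K|\ln\sigma$. The contribution is $O(n^{-(6+2\eta)/r}\log^3n)$.

(Case IV) None of the above holds. Then Lemma 10 gives a $\varphi$ with $z\varphi=a$ and $|R\varphi|\le10rE\le\frac12\log n$, such that $A\varphi$ is a prefix of $A\theta$. So $W\in L(p)$ as soon as $R\varphi$ occurs in the first third of $M$ and $a^r$ in the last third. By Lemma 2(2), $f_p(\theta)=O(1/n)$, and the contribution is $O(1/n)$.

Each contribution is $O(n^{-(6+\eta)/r})$. ∎

### 5.3 Lower bounds on the missing words

We need words that can be matched only in the intended way. The following lemma provides them.

**Lemma 12** *Fix a doubled pattern $A'$, a word $c_0=ab^J$ with $J\ge2$, and words $c_1,\dots,c_g$. Let $k=\Theta(\log n)$ and $\rho=\lceil\sqrt k\rceil$. Let*
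$$W=c_0\,v\,c_1\,v\cdots v\,c_g\,F$$
*have length $n$, where $v$ and $F$ are independent random words and $|v|=k$. Call the $g$ displayed occurrences of $v$ its* copies.

*(1) With probability at least $3/4$, $W$ has no prefix $ww$ with $0<|w|<|c_0|+3\rho$. This event depends only on $v$.*

*(2) With probability $1-o(1)$, for every $i$, the factor of length $3\rho$ at position $i$ of $v$ occurs within the first $k^2$ letters of $W$ only at position $i$ of a copy.*

*(3) With probability $1-o(1)$, every prefix of $W$ in $L(A')$ has length at most $k^2$.*

**Proof.** (1) Such a prefix would lie inside $c_0v$. The second $w$ begins with $a$, so $|w|\ge J+1\ge3$, and the second $w$ lies inside $v$. For each length $|w|$ the probability is $\sigma^{-|w|}$, and the sum is at most $1/4$.

(2) By Lemma 2(1), with probability $1-O(k^4\sigma^{-\rho})$ the factors of length $\rho$ at all positions of $v$ and of the first $k^2$ letters of $F$ are pairwise distinct. Assume this. A factor of $W$ of length $3\rho$ meets at most one $c_j$, and at most two of the pieces formed by the copies and $F$. So $\rho$ consecutive letters of it lie in a single piece. If the factor equals the one at position $i$ of $v$, these letters force the piece to be a copy and fix the alignment.

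(3) A prefix of length $D>k^2$ in $L(A')$ contains two disjoint equal factors of length $\lceil D/|A'|\rceil$. All but $O(k)$ letters of the second lie in $F$. The probability of this is at most $D^2\sigma^{-D/|A'|+O(k)}$, and the sum over $D>k^2$ is $o(1)$. ∎

**Lemma 13**

*(1) $\Delta_q(n)=\Omega(n^{-1/(s-1)})$.*

*(2) If $L(\alpha)\not\subseteq L(\beta)$, then $\Delta_p(n)=\Omega(n^{-6/(r-2)})$.*

**Proof.** Part (1). Let $k=\lceil(\log n)/(s-1)\rceil$ and $c_0=abb$. With probability $\Theta(\sigma^{-k})$, the reversal of $W$ has the form $c_0vc_0vF$ with $|v|=k$. Condition on this, and require the following:

- the three events of Lemma 12 hold for the reversal, with $A'=uu$;
- $(c_0v)^s$ does not occur in $F$;
- $W$ begins with a fixed word of $L(Ay_1R)$.

The second requirement fails with probability at most $n\sigma^{-sk}=o(1)$. The third has constant positive probability and is independent of $v$. So all of them hold with probability $\Omega(1)$, and then $W\in L(p_0)$.

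Let $ww$ be a non-empty prefix of the reversal. It has length at most $k^2$, and $w$ begins with $c_0$ and the first $3\rho$ letters of $v$. By Lemma 12(2), applied to the second $w$, we get $w=c_0v$. So a match of $W$ with $q$ would have to map $u$ to the reversal of $c_0v$, and $(c_0v)^s$ would occur in $F$. Hence $W\notin L(q)$, and $\Delta_q(n)=\Omega(\sigma^{-k})$.

Part (2). Take $w\in L(\alpha)-L(\beta)$. Let $c_0=ab^{|w|+1}$ and $k=\lceil(\log n)/(r-2)\rceil$. For a word $v$ of length $k$, define $\theta$ by $x_1\theta=c_0$, $z\theta=v$, a fixed match $\alpha\theta=w$, and the image $a$ for all other variables of $A$. Then
$$A\theta=(c_0\,v\,aaa)\,(c_0\,v\,aaa)\,c_0\,v\,a\,v\,b\,v\,w\,v\,w\,v\,(Y\theta).$$
This word has seven copies of $v$ and length at most $8k$. The words $Y\theta$ and $R\theta$ depend neither on $v$ nor on $n$.

With probability $\Theta(\sigma^{-6k})$ we have $W=(A\theta)F$ for some $v$. Condition on this, and require the following:

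- the three events of Lemma 12 hold, with $A'=A$;
- $F$ contains neither $v^{r-1}$ nor the $4r$-th power of a word of length at least $k/2$;
- $F$ begins with $a(R\theta)$ and ends with $aa$.

The second requirement fails with probability at most $n\sigma^{-(r-1)k}+2n\sigma^{-(4r-1)k/2}=o(1)$. As before, all of them hold with probability $\Omega(1)$, and then $W\in L(p_0)$. It suffices to show that $W\notin L(p)$. Suppose $W=p\varphi$. Then $|A\varphi|\le k^2$.

*Step 1: $Z\varphi=Z\theta$.* The square of $Z\varphi$ is a prefix of $W$. By Lemma 12(1), $Z\varphi$ begins with $c_0$ and the first $3\rho$ letters of $v$. In the second $Z\varphi$ these $3\rho$ letters start the $i$-th copy, for some $i\ge2$.

Suppose $i\ge3$. Then $Z\varphi$ contains the first two copies, whose starting positions differ by $|Z\theta|=k+|w|+5$. So a copy starts at that distance after the start of the $i$-th. But the distances from the $i$-th copy to later ones are $k+1$, $k+|w|$, or at least $2k$. Hence $i=2$, and $Z\varphi=Z\theta$.

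*Step 2: one of $z\varphi$ and $t\varphi$ is long.* The word $R\varphi$ is the $5r$-th power of $(x_1x_2x_3)\varphi$. If this root had length at least $k/2$, its first $r$ repetitions would have total length at least $8k$. The last $4r$ would then lie in $F$, which is excluded. By Step 1, therefore, $|z\varphi|+|t\varphi|>k/2$.

Choose $\xi\in\{z,t\}$ with $|\xi\varphi|>k/4$. As a factor of $c_0vaaa$, the word $\xi\varphi$ contains a factor $f$ of $v$ of length $3\rho$. Write $\xi\varphi=f'ff''$ and $v=v'fv''$.

*Step 3: alignment.* The variable $\xi$ occurs five times in $XY$, and $(XY)\varphi$ lies after the second copy and within the first $k^2$ letters. By Lemma 12(2), the five resulting occurrences of $f$ lie in copies $3,\dots,7$, in this order.

According to $\varphi$, the first two are followed by $f''a$ and $f''b$. According to $\theta$, they are followed by $v''a$ and $v''b$. So $f''$ and $v''$ are both the longest common prefix of the same two suffixes of $W$, and $f''=v''$. Thus each of the five occurrences of $\xi\varphi$ ends exactly where its copy ends.

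*Step 4: contradiction.* Suppose $\xi=t$. Between the ends of copies 3 and 4 we read $av=a\,(t't)\varphi$. Between the ends of copies 5 and 6 we read $wv=(\beta t't)\varphi$. So $w=\beta\varphi$, contrary to the choice of $w$.

Suppose $\xi=z$. Between the ends of copies 3 and 4 we read $av=a(z\varphi)$, so $z\varphi=v$. The factor $z^r$ of $p$ then gives an occurrence of $v^r$ after the seventh copy. Since $|Y\theta|\le k$, the word $F$ contains $v^{r-1}$, which is excluded.

Hence $W\notin L(p)$, and $\Delta_p(n)=\Omega(\sigma^{-6k})$. ∎

**Proof of Theorem 9.** Our constants satisfy
$$\frac6{r-2}<\frac1s<\frac1{s-1}<\frac{6+\eta}r,$$
since $r-2=6s+1$ and $(6+\eta)(s-1)=6s+4$. Moreover,
$$card(L(p)\cap\Sigma^n)-card(L(q)\cap\Sigma^n)=\sigma^n\big(\Delta_q(n)-\Delta_p(n)\big).$$
By Lemmas 11 and 13, this tends to $+\infty$ if $L(\alpha)\subseteq L(\beta)$, and to $-\infty$ otherwise. Summing over the lengths up to $n$ gives the theorem. ∎

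**Corollary 14** *Let $\sigma\ge2$. Consider patterns $p,q$ and a word $w\in L(p)\cap L(q)$, with the promise that $\mathbf{FC}(\{L(p),L(q)\},\{w\},1,\ell)$ has the same unique solution for all large $\ell$. No algorithm finds that solution, and no algorithm bounds the length $\ell$ from which it is attained for good.*

**Proof.** Take $p,q$ from Theorem 9, and obtain $w$ from $p$ by replacing every variable by $a$. Since $r>s$, we also have $w\in L(q)$. The eventual solution tells whether $L(\alpha)\subseteq L(\beta)$, which is undecidable by Theorem 8. A computable bound would let us find that solution by counting. ∎

## 6 Consequences for learning

Define the *type* of a pattern $p$ to be $(1/m(p),d(p))$, or $(0,0)$ if $p$ has no variable. Order the types lexicographically. The type of a finite set of patterns is the greatest type of a member. A *$k$-cover* of $S$ is a set $P$ of at most $k$ patterns, each generating a word of $S$, such that $L(P)=\bigcup_{p\in P}L(p)$ contains $S$.

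**Corollary 15** *Let $\mathcal L$ be the class of non-erasing pattern languages. From a finite non-empty $S\subseteq\Sigma^+$ and $k\ge1$ one can compute a $k$-cover $P$ of least type. For all large $\ell$, every solution $Q$ of $\mathbf{FC}(\mathcal L,S,k,\ell)$ has the same type as $P$, and*
$$card(L(P)^{\le\ell})\le C(\log\ell)^{\lceil S\rceil}\,card(L(Q)^{\le\ell}),$$
*where $C$ does not depend on $\ell$.*

**Proof.** The patterns in a $k$-cover have length at most $\lceil S\rceil$. So there are finitely many $k$-covers up to renaming, and they can be listed together with their types. The size of a union is within a factor $k$ of the size of its largest member. Now apply Theorem 4. ∎

A small type is not always a sign of a correct hypothesis. Let $\mathcal T$ be the class of erasing languages of constant-free patterns. It is an indexed family of infinite languages, and for $\sigma\ge3$ it is identifiable from positive data [11].

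**Theorem 16** *Let $\pi_r=x_1^2x_2^2\cdots x_r^2$. The language $L_\epsilon(\pi_r)$ has a witness of minimality within $\mathcal T$ if and only if $r\le\sigma$. The same holds for witnesses of neighborhood minimality.*

**Proof.** Suppose $r\le\sigma$, and let $a_1,\dots,a_r$ be distinct letters. Every language in $\mathcal T$ is closed under the homomorphisms from $\Sigma^*$ to itself. So if it contains $a_1^2\cdots a_r^2$, it contains $L_\epsilon(\pi_r)$. This one word is therefore a witness of both kinds.

Suppose $r>\sigma$, and let $S\subseteq L_\epsilon(\pi_r)$ be finite. We build a constant-free pattern
$$\beta=G_0C_1C_1G_1\cdots C_\sigma C_\sigma G_\sigma,\qquad C_i=D_{i,0}\,y_{i,1}\,D_{i,1}\cdots y_{i,\sigma}\,D_{i,\sigma}.$$
Start with all $G_i$ and $D_{i,j}$ empty, and treat each word $w=u_1^2\cdots u_r^2$ of $S$ in turn.

Call a letter *rare* if it occurs exactly twice in $w$. For each other letter $c$ of $w$, take a new variable $z_{w,c}$. For a word $f$ over these other letters, let $\hat f$ be its translation into the new variables. At most $\sigma$ of the $u_j$ contain a rare letter. Go through $u_1,\dots,u_r$ in order.

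- Suppose $u_j$ is the $i$-th one that contains a rare letter. Write it as $f_0c_1f_1\cdots c_lf_l$, where $c_1,\dots,c_l$ are its rare letters and $l\le\sigma$. Append $\hat f_0,\dots,\hat f_l$ to $D_{i,0},\dots,D_{i,l}$ respectively.
- Suppose $u_j$ has no rare letter, and $i$ of the earlier ones do. Append $\hat u_j\hat u_j$ to $G_i$.

Mapping each $z_{w,c}$ to $c$, the appropriate $y_{i,j}$ to the rare letters, and all other variables to the empty word turns $\beta$ into $w$. Thus $S\subseteq L_\epsilon(\beta)$.

Each $y_{i,j}$ occurs twice in $\beta$, and each $z_{w,c}$ at least four times. So $m(\beta)=2$, and the blocks are the $\sigma$ words $y_{i,1}D_{i,1}\cdots y_{i,\sigma}$. Every $v_z$ is even, so $\lambda(\beta)=0$. Hence $d(\beta)=\sigma-1<r-1=d(\pi_r)$.

By Theorem 4, $N^\epsilon_\beta(\ell)<N^\epsilon_{\pi_r}(\ell)$ for all large $\ell$, so $S$ is not a witness of minimality. Both languages contain $a^{2j}$ for every $j$. Taking $S'=S\cup\{a^{2j}\}$ with $j$ large shows that $S$ is not a witness of neighborhood minimality either. ∎

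With the characterizations recalled in Section 2.1, this gives the following.

**Corollary 17** *For every $\sigma\ge3$, the class $\mathcal T$ is identifiable from positive data, but neither **FCLnrTxtLen** nor **FCLnrConLen** identifies it.*

## 7 Concluding remarks

Over every alphabet of at least two letters, we obtained the following picture of the measure of fit.

(I) For all erasing and non-erasing patterns with a variable, its exponential rate and its polynomial exponent are computable in polynomial time.

(II) When the rarest variable occurs at least twice, the exponent can be any non-negative rational number. Finer factors occur at every depth of iterated logarithm.

(III) The eventual order of two single non-erasing patterns under this measure is undecidable.

Two questions remain open.

(1) Is $N_p(n)$ always within a constant factor of $\sigma^{n/m}\prod_i(\log^{(i)}n)^{d_i}$ for finitely many rational $d_i$, and can the $d_i$ be computed? Theorem 4 determines only the power of $n$.

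(2) Corollary 14 concerns a choice between two given patterns. Does the problem stay unsolvable when only a sample is given and all non-erasing patterns compete?
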